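\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{Nonparametric maximum likelihood for the semiparametric mixture of experts with an arbitrarily small scale floor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood of a mixture of experts with unknown Gaussian scale mixture errors is unbounded unless the scales are kept above a positive floor. Oh, Lachos and Seo proved consistency for a fixed floor, compact coefficient sets, finite second moments, and mixing distributions whose characteristic functions have strictly ordered tails. We treat the maximizer over all coefficients and all mixing distributions above the floor, and we bound its error uniformly over all sufficiently small floors. The floor may therefore depend on the data and tend to zero arbitrarily fast. The fitted density is strongly consistent if the true log-scale is integrable. Under any polynomial moment of the scale and its reciprocal, it converges at rate $n^{-1/2}\log^{3/2}n$. No moment of the covariates is needed. Under an explicit identifiability condition, all parameters are consistent, and the expert coefficients and gating slopes attain the same rate. We also show that the upper logarithmic moment cannot be removed.
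\end{abstract}

\section{Introduction}\label{sec:intro}

A mixture of experts (MoE) combines several regressions with weights that vary with the covariates \citep{jacobs}. \citet{ols} made this model robust by giving each expert its own Gaussian scale mixture error, fitted by the nonparametric maximum likelihood estimator (NPMLE). Their main asymptotic result, Theorem~2 of that paper, is the consistency of a global maximizer of the likelihood.

Two hypotheses limit that theorem. The first is a tail-ordering condition, which fails for the full class of mixing distributions over which the NPMLE is computed. The second is a fixed floor $\ell>0$ under all fitted and true scales, which excludes Student and Laplace errors. Some floor is needed, because the likelihood is otherwise unbounded. In a finite normal mixture the floor also cannot be too small: once $\log(1/\ell)$ is much larger than the sample size $n$, it pays to collapse a component onto a data point.

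We show that the NPMLE does not break down in this way. Our main inequality bounds its Hellinger error simultaneously for all $\ell\in(0,\lambda]$, by a quantity that does not involve $\ell$. The reason is a cancellation. With $K$ experts and $d$ coefficients per expert, degenerate fits gain at most $Kd\log(1/\ell)$ in log-likelihood, up to terms free of $\ell$. A small perturbation of the truth obtains the same gain, since each expert can interpolate $d$ well-chosen observations and put mass $1/n$ at the floor. The divergent term therefore gives a bad fit no advantage over a good one.

This yields strong consistency and near-parametric rates. The tail ordering, the compact parameter set, the lower bound on the true scales, the covariate density and the second moments are all removed. What remains of the tail assumptions is one logarithmic moment of the true scale, whose upper half is necessary. To recover the parameters when $K\ge3$, we add the condition that no two experts share both their gating slopes and their regression slopes. An example shows that this condition cannot simply be omitted.

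Section~\ref{sec:review} introduces the model and the closest earlier results. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:disc} lists what they leave open. The proofs are in the appendices.

\section{Literature Review}\label{sec:review}

\subsection{Mixture of experts with Gaussian scale mixture errors}

Let $Y$ be a real response and $X=(1,U^\top)^\top\in\R^d$, where $d=p+1$. Write $\phi_\sigma$ for the $N(0,\sigma^2)$ density, and set
\[
f_G(r)=\int\phi_\sigma(r)\,dG(\sigma),\qquad
\Psi_G(t)=\int e^{-\sigma^2t^2/2}\,dG(\sigma).
\]
The conditional density of $Y$ is
\begin{equation}\label{eq:model}
p_\theta(y\mid x)=\sum_{k=1}^K\pi_k(x;\alpha)f_{G_k}(y-x^\top\beta_k),\qquad
\pi_k(x;\alpha)=\frac{e^{x^\top\alpha_k}}{\sum_{l=1}^Ke^{x^\top\alpha_l}},
\end{equation}
where $\theta=(\alpha_k,\beta_k,G_k)_{k\le K}$ and $\alpha_K=0$. A relabelling permutes the experts and then subtracts a common vector from the $\alpha_k$ to restore $\alpha_K=0$.

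Let $\M$ be the set of all $\theta$, with unrestricted coefficients and arbitrary probability measures $G_k$ on $(0,\infty)$. Let $\M_\ell$ be the subset on which $G_k([\ell,\infty))=1$ for every $k$. For an i.i.d.\ sample with true parameter $\theta_0\in\M$, put $L_n(\theta)=\sum_{i\le n}\log p_\theta(Y_i\mid X_i)$ and $p_0=p_{\theta_0}$.

Using the method of \citet{kw}, \citet{ols} prove convergence in probability of the maximizer when all mixing distributions lie in a class $\mathcal G$. Their assumptions (A1) and (A2) are (B1) and (B2) below. Their (A3) requires $\Psi_{G'}(t)/\Psi_G(t)$ to tend to $0$ or $\infty$ for all distinct $G,G'\in\mathcal G$. Their (A4) imposes a fixed floor and a uniform bound on $\int\log\sigma\,dG$, and their (A5) is compactness of the coefficient set. They also require a bounded covariate density with finite entropy, and second moments of $U$ and $Y$. No convex class with two members satisfies (A3): if $\Psi_{G'}/\Psi_G\to0$, then $\Psi_{(G+G')/2}/\Psi_G\to1/2$.

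\subsection{Scale floors and rates of convergence}

For finite location-scale mixtures, \citet{tt} proved strong consistency with floors $\exp(-n^c)$, $0<c<1$. \citet{ritov} gives examples of inconsistency when both the mean and the variance are mixed nonparametrically. Rates for the Gaussian softmax MoE on a compact parameter set are due to \citet{nnh}.

The closest rate result is Theorem~1.3 of \citet{hss}, which sharpens entropy bounds going back to \citet{gv}. It treats one location parameter, the case $K=1$, $p=0$ of \eqref{eq:model}, with fitted and true scales in $[\sigma_{\min},\sigma_{\max}]$. The squared Hellinger error is bounded by a multiple of
\[
n^{-1}\log^6(n\sigma_{\max}/\sigma_{\min})\,\log\log(n\sigma_{\max}/\sigma_{\min}).
\]
This bound diverges as $\sigma_{\min}\to0$, although those authors report good numerical results with no floor. Our bound involves only the true scales, and it is $n^{-1}\log^3n$ under polynomial moments. Their result allows deterministic scales, whereas ours concerns i.i.d.\ sampling.

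\subsection{Identifiability}

\citet{jt} studied the identifiability of parametric MoE models. For constant weights and distinct slopes, \citet{hy} and \citet{ma} identify mixtures of regressions with unspecified errors. \citet{xys} treat up to three translates of one unknown Gaussian scale mixture. General normal location-scale mixtures are not identifiable \citep{teicher}; see \citet{nn} for a recent study. We need a statement that allows a softmax gate, parallel experts and a different mixing distribution for each expert.

\section{Main Results}\label{sec:main}

\subsection{Identifiability without tail ordering}

Split the coefficients into intercepts and slopes, $\alpha_k=(a_k,\gamma_k^\top)^\top$ and $\beta_k=(\mu_k,b_k^\top)^\top$. The following conditions concern only the true distribution.

\medskip
\noindent\textbf{Assumptions.}
\begin{enumerate}
\item[(B1)] The support of $U$ has an interior point.
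\item[(B2)] No two of $\beta_{01},\ldots,\beta_{0K}$ are equal.
\item[(B3)] No two of the slope pairs $(\gamma_{0k},b_{0k})$, $k\le K$, are equal.
\item[(B4)] $\int|\log\sigma|\,dG_{0k}(\sigma)<\infty$ for every $k$.
\end{enumerate}
The next lemma takes over the role of the tail ordering.

\begin{lemma}\label{lem:indep}
Let $\mu_1,\ldots,\mu_m$ be distinct real numbers and let $G_1,\ldots,G_m$ be probability measures on $[0,\infty)$. The functions $e^{\ii\mu_kt}\Psi_{G_k}(t)$, $t>0$, are linearly independent over $\mathbb C$.
\end{lemma}

\begin{proof}
See Appendix~A.
\end{proof}

\begin{theorem}\label{thm:ident}
Assume \textup{(B2)}, and either \textup{(B3)} or $K=2$. Let $\tilde\theta$ have $\tilde K\le K$ experts, arbitrary coefficients, and arbitrary mixing distributions on $[0,\infty)$. If $\tilde\theta$ and $\theta_0$ give the same conditional law of $Y$ for all $u$ in an open ball, then $\tilde K=K$ and $\tilde\theta$ is a relabelling of $\theta_0$.
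\end{theorem}

\begin{proposition}\label{prop:counter}
For $K=3$ there is a one-parameter family in $\M_1$ whose members satisfy \textup{(B2)}, have scales with all moments finite, and give the same conditional law, but have different mixing proportions.
\end{proposition}

\begin{proof}
Both statements are proved in Appendix~B.
\end{proof}

\subsection{Consistency and rates, uniformly in the floor}

Represent the sample as
\[
Y_i=X_i^\top\beta_{0Z_i}+S_i\xi_i .
\]
Here $\Pp(Z_i=k\mid X_i)=\pi_k(X_i;\alpha_0)$, the scale $S_i$ has law $G_{0Z_i}$ given $(X_i,Z_i)$, and $\xi_i\sim N(0,1)$ is independent of $(X_i,Z_i,S_i)$. Define the squared Hellinger loss and the likelihood deficit by
\begin{gather*}
h_\theta(x)=1-\int\sqrt{p_\theta(y\mid x)p_0(y\mid x)}\,dy,\qquad H^2(\theta)=\E h_\theta(X),\\
\Delta_n(\theta,\ell)=\sup_{\M_\ell}L_n-L_n(\theta).
\end{gather*}
The supremum is finite. A global maximizer has deficit zero, and working with the deficit avoids assuming that one exists.

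\begin{theorem}\label{thm:finite}
Let $\theta_0\in\M$ and suppose that the support of $X$ spans $\R^d$. There are a constant $C=C(K,p)$ and an integer $n_0$, depending on the law of $(X_1,Z_1)$, with the following property. Let $n\ge n_0$, $\log n\le W\le n/e$ and $0<\lambda\le e^W$. Outside an event of probability at most $Cn^{-2}$, the condition $\max_{i\le n}|\log S_i|\le W$ implies
\begin{equation}\label{eq:main}
nH^2(\theta)\le 2\Delta_n(\theta,\ell)+2\sum_{i=1}^n\log^+\frac{\lambda}{S_i}+CW\log^2\frac nW
\end{equation}
simultaneously for all $\ell\in(0,\lambda]$ and all $\theta\in\M_\ell$.
\end{theorem}

\begin{proof}
See Appendix~C.
\end{proof}

Let $\ell_*\ge0$ be the essential infimum of $S_1$. The next theorem is our main result.

\begin{theorem}\label{thm:cons}
Suppose that the support of $X$ spans $\R^d$. Let $\ell_n>0$ be possibly data-dependent floors, and let $\hat\theta_n\in\M_{\ell_n}$. All limits and orders below are almost sure.
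\begin{enumerate}
\item[(i)] Assume \textup{(B4)}, $\limsup\ell_n\le\ell_*$ and $\Delta_n(\hat\theta_n,\ell_n)=o(n)$. Then $H(\hat\theta_n)\to0$. If also \textup{(B1)} and \textup{(B2)} hold, and either \textup{(B3)} holds or $K=2$, then after relabelling
\[
\hat\alpha_{nk}\to\alpha_{0k},\qquad\hat\beta_{nk}\to\beta_{0k},\qquad\hat G_{nk}\to G_{0k}\ \text{weakly},\qquad k\le K.
\]
\item[(ii)] Assume that $\int(\sigma^\kappa+\sigma^{-\kappa})\,dG_{0k}<\infty$ for some $\kappa>0$ and all $k$, that $\ell_n\le\max(\ell_*,n^{-1/\kappa})$, and that $\Delta_n(\hat\theta_n,\ell_n)=O(\log^3n)$. Then $H(\hat\theta_n)=O(n^{-1/2}\log^{3/2}n)$. Under \textup{(B1)--(B3)}, after relabelling,
\[
\sum_{k=1}^K\bigl(\|\hat\beta_{nk}-\beta_{0k}\|+\|\hat\gamma_{nk}-\gamma_{0k}\|\bigr)=O(n^{-1/2}\log^{3/2}n).
\]
If moreover the $\gamma_{0k}$ are distinct, the gating intercepts also converge at this rate.
\end{enumerate}
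\end{theorem}

\begin{proof}
See Appendix~D.
\end{proof}

Neither part bounds $\ell_n$ from below, so $\ell_n=\exp(-e^n)$ is allowed. Gaussian, contaminated Gaussian, $t_3$ and Laplace errors satisfy the moment condition in (ii) with $\kappa=1$, and for them any floor $\ell_n\le1/n$ works. Cauchy errors satisfy it with any $\kappa<1$. The Hellinger conclusions do not use identifiability, so they cover categorical covariates and an overspecified $K$.

For a fixed floor, the same conclusions hold for a maximizer over any subset of $\M_\ell$ that contains $\theta_0$, such as the sets used by \citet{ols}. Such an estimator has $L_n(\hat\theta_n)\ge L_n(\theta_0)$, and Lemma~\ref{lem:upper} in Appendix~C then replaces \eqref{eq:main}.

\subsection{Necessity of the logarithmic moment}

Very small fitted scales do no harm, but very large true scales do, because an entire expert may be spent on one outlier.

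\begin{theorem}\label{thm:nec}
Let $K\ge2$, fix $\ell>0$, and assume $\E\log\|X\|<\infty$. Suppose that $\int\log^+\sigma\,dG_{0k}=\infty$ for some $k$. If $\hat\theta_n\in\M_\ell$ and $\Delta_n(\hat\theta_n,\ell)=O(n)$ almost surely, then $\limsup_n\max_k\|\hat\beta_{nk}\|=\infty$ almost surely.
\end{theorem}

\begin{proof}
See Appendix~E.
\end{proof}

In particular, suppose that $K\ge2$, $\theta_0\in\M_\ell$, $\E\log\|X\|<\infty$ and (B1)--(B3) hold. Then the NPMLE over $\M_\ell$ is strongly consistent if and only if $\int\log\sigma\,dG_{0k}<\infty$ for every $k$.

\section{Discussion}\label{sec:disc}

The floor is needed to make the likelihood finite, but the consistency and the rate proved here do not depend on how small it is. This comes from the nonparametric mixing distribution. It lets an expert place a spike on a few observations while still fitting all the others, which a Gaussian expert cannot do.

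Several questions remain. We do not know whether the logarithmic moment at $\sigma=0$ is necessary, and we do not claim that the power of $\log n$ is optimal. Condition (B3) is sufficient for identifiability but is not a characterization. When gating slopes coincide, we prove consistency of the gating intercepts without a rate. Finally, the theorems concern nearly global maximizers, and they do not show that an EM-type algorithm finds one.

\section*{Appendix A: Proof of Lemma \ref{lem:indep}}

Here and later we use a standard fact: if $\sum_zP_z(u)e^{z^\top u}$ vanishes on a nonempty open set, where the finitely many complex vectors $z$ are distinct and the $P_z$ are polynomials, then every $P_z$ is zero.

Write $\Psi_k=\Psi_{G_k}$ and suppose that $\sum_kc_ke^{\ii\mu_kt}\Psi_k(t)=0$ for $t>0$ is a nontrivial relation. Discarding terms, we may assume that all $c_k\ne0$. We have $(\log\Psi_k)'(t)=-tw_k(t)$, where $w_k(t)$ is the mean of $\sigma^2$ under the probability measure proportional to $e^{-\sigma^2t^2/2}dG_k$. The derivative of $w_k$ is $-t$ times a variance, so $w_k$ is nonnegative and nonincreasing. For $w=\sum_kw_k$, the series $\sum_{j\ge1}\{w(j)-w(j+1)\}$ therefore converges. Since $\sum1/j=\infty$, there is a sequence of integers $j\to\infty$ along which $j\{w(j)-w(j+1)\}\to0$.

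For $s\in[0,1]$ put $t_j(s)=\sqrt{j^2+2js}\in[j,j+1]$. Along this sequence, uniformly in $s$,
\[
t_j(s)=j+s+o(1),\qquad \log\Psi_k(t_j(s))=A_{jk}(s)+o(1),
\]
where $A_{jk}(s)=\log\Psi_k(j)-jw_k(j)s$. One of these $m$ affine functions is the largest on an interval of length at least $1/m$. After passing to a subsequence, there are a fixed index $l$ and a fixed nondegenerate closed interval $I$ on which $A_{jk}-A_{jl}\le0$ for all $k$.

Pass to a further subsequence so that each $e^{\ii\mu_kj}$ converges and the values of each $A_{jk}-A_{jl}$ at the endpoints of $I$ converge in $[-\infty,0]$. In the interior of $I$, each $\exp(A_{jk}-A_{jl})$ then tends either to zero or to the exponential of an affine function. Evaluate the relation at $t_j(s)$, divide by $e^{A_{jl}(s)}$ and take the limit. This gives
\[
\sum_kc_k'e^{(\tau_k+\ii\mu_k)s}=0
\]
on an open interval, with real $\tau_k$ and $c_l'\ne0$. The exponents are distinct, which is a contradiction. \qed

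\section*{Appendix B: Proofs of Theorem \ref{thm:ident} and Proposition \ref{prop:counter}}

\paragraph{Theorem \ref{thm:ident} under (B3).}
Drop the subscript $0$. The conditional characteristic function is $N(t,u)/D(u)$, where
\begin{equation}\label{eq:ND}
D(u)=\sum_ke^{a_k+\gamma_k^\top u},\qquad
N(t,u)=\sum_k\chi_k(t)e^{(\gamma_k+\ii tb_k)^\top u},\qquad
\chi_k(t)=e^{a_k+\ii\mu_kt}\Psi_{G_k}(t).
\end{equation}
For each true slope $b$, let $I_b=\{k:b_k=b\}$ and $\tilde I_b=\{j:\tilde b_j=b\}$. Fix $t>0$ and group the exponentials in $\tilde DN=D\tilde N$ by the imaginary parts of their exponents. With $Q=\tilde D/D$ we obtain
\begin{equation}\label{eq:group}
Q(u)\sum_{k\in I_b}\chi_k(t)e^{\gamma_k^\top u}=\sum_{j\in\tilde I_b}\tilde\chi_j(t)e^{\tilde\gamma_j^\top u}.
\end{equation}

By (B2) and Lemma~\ref{lem:indep}, the $\chi_k$ with $k\in I_b$ are linearly independent. Hence there are a finite set $T\subset(0,\infty)$ and linear combinations $\Lambda_k$ of evaluations at points of $T$ such that
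\begin{equation}\label{eq:dual}
\Lambda_k\chi_l=1\{k=l\}\qquad\text{whenever }b_k=b_l.
\end{equation}
Apply $\Lambda_k$ to \eqref{eq:group}. For each $k\in I_b$, the function $Q(u)e^{\gamma_k^\top u}$ is then a linear combination of the $e^{\tilde\gamma_j^\top u}$, $j\in\tilde I_b$. Thus $Q(u)=\sum_{g\in\Gamma}c_ge^{g^\top u}$ for a nonempty finite $\Gamma\subset\R^p$ and nonzero $c_g$, and
\[
\Gamma+\{\gamma_k:k\in I_b\}\subset\{\tilde\gamma_j:j\in\tilde I_b\}.
\]

Nonempty finite subsets of $\R^p$ satisfy $|A+B|\ge|A|+|B|-1$, and the $\gamma_k$ with $k\in I_b$ are distinct by (B3). So $|\tilde I_b|\ge|I_b|+|\Gamma|-1$. Summing over $b$ and using $\tilde K\le K$ gives $\tilde K=K$ and $\Gamma=\{g\}$. It also gives a matching of the experts under which $\tilde b_k=b_k$ and $\tilde\gamma_k=\gamma_k+g$. Comparing coefficients in \eqref{eq:group} yields $\tilde\chi_k=c_g\chi_k$, where $c_g>0$. Letting $t\downarrow0$ gives $\tilde a_k=a_k+\log c_g$. The arguments and moduli of $\chi_k$ and $\tilde\chi_k$ then give $\tilde\mu_k=\mu_k$ and $\Psi_{\tilde G_k}=\Psi_{G_k}$. Uniqueness of Laplace transforms gives $\tilde G_k=G_k$.

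\paragraph{Theorem \ref{thm:ident} when $K=2$ and (B3) fails.}
Now $b_1=b_2$ and $\mu_1\ne\mu_2$. If $\tilde K=1$, split the expert of $\tilde\theta$ into two identical ones. Fix $u$ in the ball, and let $m_1\ne m_2$ and $\tilde m_1,\tilde m_2$ be the centres of the experts at $u$. By Lemma~\ref{lem:indep}, applied after merging the last two terms if $\tilde m_1=\tilde m_2$, some $\tilde m_j$ equals some $m_k$. Translate and label so that $m_1=\tilde m_1=0$. The imaginary parts of the characteristic functions give
\[
\pi_2\Psi_{G_2}(t)\sin(m_2t)=\tilde\pi_2\Psi_{\tilde G_2}(t)\sin(\tilde m_2t).
\]
The two sines always have the same sign, so $\tilde m_2=m_2\neq0$. This excludes $\tilde K=1$. It also gives $\pi_2\Psi_{G_2}=\tilde\pi_2\Psi_{\tilde G_2}$, and then the same identity for the first expert. So weights, centres and mixing distributions agree at $u$. The matching is constant on the ball, because $\tilde m_1-\tilde m_2=\pm(\mu_1-\mu_2)$ is continuous in $u$. Centres and log-odds are affine in $u$, so their coefficients agree. \qed

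\paragraph{Proposition \ref{prop:counter}.}
Let $F_1(s)=\exp\{-(s+1)^{3/4}\}$ and $F_2(s)=F_1(s)\cos\sqrt{2s}$. Both are analytic for $\operatorname{Re}s>-1$ and real for real $s$. Since $|\cos\sqrt{2s}|\le e^{\sqrt{2|s|}}$, both are $O(\exp(-c|s|^{3/4}))$ on $\operatorname{Re}s\ge-1/2$ for some $c>0$. Laplace inversion along $\operatorname{Re}s=-1/2$ gives real functions $g_1,g_2$ with
\[
F_j(s)=\int_0^\infty e^{-sv}g_j(v)\,dv\quad(s\ge0),\qquad|g_j(v)|\le Ce^{-v/2}.
\]
Take three experts with zero gating and regression slopes and with intercepts $-1,0,1$. Write $\sigma^2=1+v$, and let the measure $\pi_kG_k$ have the following density in $v>0$:
\[
\tfrac16e^{-v/2}+\varepsilon g_1(v)\quad\text{(outer experts)},\qquad
\tfrac16e^{-v/2}-2\varepsilon g_2(v)\quad\text{(middle expert)}.
\]
For small $|\varepsilon|$ these densities are positive and their masses sum to one. The coefficient of $\varepsilon$ in the characteristic function of $Y$ is
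\[
2e^{-t^2/2}\{F_1(t^2/2)\cos t-F_2(t^2/2)\}=0,
\]
whereas each outer expert has weight $1/3+\varepsilon/e$. \qed

\section*{Appendix C: Proof of Theorem \ref{thm:finite}}

In this appendix $C$ depends only on $K$ and $p$, and $n\ge3$. Put
\[
\epsilon=W/n,\qquad\eta=\epsilon^2,\qquad R=e^{(2d+8)W},
\]
and note that $e\le1/\epsilon\le n\le e^W$. Suprema over $\theta$ and $\ell$ can be restricted to countable dense sets by continuity, so they are measurable.

Call observation $i$ \emph{regular} if $|\log S_i|\le W$ and $\xi_i^2\le8\log n$. The second condition holds for all $i$ outside an event of probability $2n^{-3}$. Let $q(y\mid x)$ be the conditional subdensity of $Y_i$ on the event that $i$ is regular. Then $q\le p_0$, $q\le e^W$, and $q(\cdot\mid x)$ vanishes outside
\[
\mathcal Y(x)=\{y:\min_k|y-x^\top\beta_{0k}|\le e^{2W}\}.
\]

\subsection*{C.1 Upper brackets}

\begin{lemma}\label{lem:br}
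Let $\mathcal X$ be a set of at most $2n$ covariate values. There is a family $\mathcal V$ of functions $V(y\mid x)\ge1/R$, with $\log|\mathcal V|\le CW\log^2(1/\epsilon)$, such that each $\theta\in\M$ has a $V\in\mathcal V$ satisfying, for all $x\in\mathcal X$:
\begin{enumerate}
\item[(a)] $p_\theta(y\mid x)\le V(y\mid x)$ if $y\in\mathcal Y(x)$ and $\min_k|y-x^\top\beta_k|\ge R^{-1/2}$;
\item[(b)] $A_V(x):=\int\sqrt{V(y\mid x)q(y\mid x)}\,dy\le1-h_\theta(x)+C\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Scales.} Let $\bar f_G=\int_{[1/R,R)}\phi_\sigma\,dG$. Since $\phi_\sigma(r)\le\min(1/\sigma,1/|r|,\sigma^3/r^4)$,
\begin{equation}\label{eq:mid}
f_G(r)\le\bar f_G(r)+1/R\quad\text{if }|r|\ge R^{-1/2},\qquad f_G(r)\le1/R\quad\text{if }|r|\ge R.
\end{equation}
We bracket $\bar f_G$ using the negative binomial expansion of \citet{rp}. For $\sigma\in[s,2s)$ put $z=1-s^2/\sigma^2\in[0,3/4)$. Expanding $\exp(zr^2/2s^2)$ gives
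\[
\phi_\sigma=\sum_{m\ge0}\sqrt{1-z}\binom{2m}{m}\Bigl(\frac z4\Bigr)^m\psi_{s,m},\qquad
\psi_{s,m}(r)=\frac{(r/s)^{2m}}{(2m-1)!!}\phi_s(r).
\]
Each $\psi_{s,m}$ is a probability density, and its coefficient is at most $(3/4)^m$. Let $m_0=\lceil\log_{4/3}(4/\eta)\rceil$. The terms with $m\ge m_0$ sum to at most $\eta\bar\psi_s$, where $\bar\psi_s=\frac14\sum_{m\ge m_0}(3/4)^{m-m_0}\psi_{s,m}$ is also a density.

Cover $[1/R,R)$ by at most $CW$ dyadic blocks $[s,2s)$ with $s\ge1/R$, and integrate against $G$. This bounds $\bar f_G$ above by a nonnegative combination of $B\le CW\log(1/\eta)$ fixed densities, with excess mass at most $\eta$. Round the coefficients up to multiples of $\eta/B$. The result is an even function $F$ with
\[
F\ge\bar f_G,\qquad\int(F-\bar f_G)\le2\eta,\qquad F(0)\le3R.
\]
The coefficients sum to at most $3$, so the number of possible $F$ is at most
$\binom{\lfloor3B/\eta\rfloor+B}{B}\le(4e/\eta)^B$.

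Put $F^*(r)=F((|r|-\eta/R)_+)$. Since $\bar f_G$ is nonincreasing in $|r|$,
\begin{equation}\label{eq:shift}
\bar f_G(y-c)\le F^*(y-c')\quad\text{if }|c-c'|\le\eta/R,\qquad\int F^*\le\int\bar f_G+8\eta.
\end{equation}

\emph{Coefficients.} For $x\in\mathcal X$ and $k,l\le K$, record the signs of
\begin{align*}
&x^\top(\alpha_l-\alpha_k)-\log(j\eta),&&1\le j\le\lceil\eta^{-2}\rceil,\\
&x^\top\beta_k-c,&&c\in(\eta/R)\mathbb Z,\quad\operatorname{dist}(c,\mathcal Y(x))\le R+1.
\end{align*}
These are at most $e^{CW}$ affine functions of $(\alpha,\beta)$. Any $m$ affine functions on $\R^r$ have at most $(2m+1)^r$ sign patterns in $\{-,0,+\}^m$. The coefficient space is therefore split into at most $e^{CW}$ cells.

Fix a cell, a point $x$ and an index $k$. If some $\exp\{x^\top(\alpha_l-\alpha_k)\}$ exceeds the top grid point on the cell, then $\pi_k\le\eta$ there. Otherwise each of these exponentials varies by at most $\eta$. In both cases $\pi_k(x;\alpha)$ varies by at most $K\eta$ on the cell. Let $\bar\pi_k(x)$ be its supremum.

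Call $k$ \emph{far} if $\operatorname{dist}(x^\top\beta_k,\mathcal Y(x))>R$ throughout the cell. Otherwise $x^\top\beta_k$ stays within $\eta/R$ of one grid point $c_k(x)$. With $F_k$ the bracket for $G_k$, define
\[
V(y\mid x)=\frac1R+\sum_{k\text{ not far}}\bar\pi_k(x)F_k^*(y-c_k(x)).
\]
The number of such functions is as claimed, and (a) follows from \eqref{eq:mid} and \eqref{eq:shift}. Also $V\le1/R+p_\theta+E$ for some $E\ge0$ with $\int E\,dy\le C\eta$. Subadditivity of the square root and the Cauchy--Schwarz inequality give
\[
A_V(x)\le\sqrt{2Ke^{2W}/R}+1-h_\theta(x)+\sqrt{C\eta},
\]
which proves (b).
\end{proof}

\subsection*{C.2 An upper bound for the likelihood}

\begin{lemma}\label{lem:upper}
Outside an event of probability $Cn^{-2}$, if all observations are regular, then for all $0<\ell\le e^W$ and $\theta\in\M_\ell$,
\[
L_n(\theta)-L_n(\theta_0)\le Kd\log(1/\ell)-\tfrac12nH^2(\theta)+CW\log^2(1/\epsilon).
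\]
\end{lemma}

\begin{proof}
\emph{Step 1: each expert nearly interpolates at most $d$ points.} For a set $I$ of $d+1$ indices, choose numbers $c_i$, depending only on the covariates, with $\max|c_i|=1$ and $\sum_Ic_iX_i=0$. If some $\beta\in\R^d$ has $|Y_i-X_i^\top\beta|<R^{-1/2}$ for all $i\in I$, then $|\sum_Ic_iY_i|<(d+1)R^{-1/2}$. Given all $(X_i,Z_i,S_i)$, with $\min S_i\ge e^{-W}$, this sum is normal with standard deviation at least $e^{-W}$. The probability that this happens for some $I$ while $\min S_i\ge e^{-W}$ is thus at most
\[
n^{d+1}(d+1)R^{-1/2}e^W\le(d+1)n^{-2}.
\]

Let $\mathcal E$ be the event that all observations are regular and no such $I$ exists. Let $V$ be a bracket for $\theta\in\M_\ell$ on a set containing $X_1,\ldots,X_n$. On $\mathcal E$, Lemma~\ref{lem:br}(a) applies to all but at most $Kd$ observations. At the remaining ones, $p_\theta\le1/\ell\le(R/\ell)V$, and $R/\ell\ge1$. Hence
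\begin{equation}\label{eq:Tn}
T_n(\theta,\ell):=L_n(\theta)-L_n(\theta_0)-Kd\log\frac R\ell\le\sum_{i=1}^n\log\frac{V(Y_i\mid X_i)}{p_0(Y_i\mid X_i)}.
\end{equation}

\emph{Step 2: a uniform exponential bound.} We combine the usual square-root likelihood ratio bound (see \citealp{ws}) with the second-sample device of \citet{vc}. Let $X_1',\ldots,X_n'$ be an independent copy of the covariates, and take $\mathcal V$ for the set of all $2n$ values. Put $\bar A_{V,i}=\{A_V(X_i)+A_V(X_i')\}/2$ and
\[
\Pi_V=\prod_{i=1}^n\frac{1\{i\text{ regular}\}}{\bar A_{V,i}}\sqrt{\frac{V(Y_i\mid X_i)}{p_0(Y_i\mid X_i)}}.
\]
Given the unordered pairs $\{X_i,X_i'\}$, the family $\mathcal V$ is fixed and the factors are independent. Each factor has conditional mean at most one, because $q/\sqrt{p_0}\le\sqrt q$. Let $t=2\log n+CW\log^2(1/\epsilon)$, with the constant of Lemma~\ref{lem:br}. Markov's inequality gives $\Pp(\max_V\Pi_V>e^t)\le n^{-2}$.

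Now condition on the original sample, suppose that $\mathcal E$ holds, and fix $(\theta,\ell)$. Since $0\le h_\theta\le1$, Chebyshev's inequality shows that, with conditional probability at least $1/2$,
\[
\sum_ih_\theta(X_i')\ge nH^2(\theta)-\sqrt{2nH^2(\theta)}\ge\tfrac12nH^2(\theta)-1.
\]
For the bracket $V$ of $\theta$, Lemma~\ref{lem:br}(b) gives $\log\bar A_{V,i}\le-h_\theta(X_i')/2+C\epsilon$. On the last event, \eqref{eq:Tn} therefore yields
\[
\log\Pi_V\ge\tfrac12T_n(\theta,\ell)+\tfrac14nH^2(\theta)-\tfrac12-CW.
\]
It follows that the probability that $\mathcal E$ holds and the right side exceeds $t$ for some $(\theta,\ell)$ is at most $2n^{-2}$. Since $\log R\le CW$, the lemma follows.
\end{proof}

\subsection*{C.3 A matching lower bound}

\begin{lemma}\label{lem:lower}
Let $n\ge n_0$. Outside an event of probability $Cn^{-2}$, if all observations are regular, then for all $\ell\in(0,\lambda]$,
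\[
\sup_{\M_\ell}L_n-L_n(\theta_0)\ge Kd\log(1/\ell)-\sum_{i=1}^n\log^+\frac\lambda{S_i}-C(W+\log^2n).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the interpolated points.} Since the support of $X$ spans $\R^d$, there are $d$ sets of positive probability such that any choice of one vector from each is a basis. All true gate probabilities are positive. So, except with probability $Kd\,e^{-cn}$ for some $c>0$, the vectors $\{X_i:Z_i=k\}$ span $\R^d$ for every $k$. This probability is at most $n^{-2}$ for $n\ge n_0$.

Let $e_i=S_i\xi_i$, which is almost surely nonzero. We use a basis of maximal volume, as in Auerbach's lemma. Choose a set $J_k\subset\{i:Z_i=k\}$ of size $d$ that maximizes $|\det(X_j/e_j)_{j\in J_k}|$, and define $\zeta_k\in\R^d$ by
\begin{equation}\label{eq:zeta}
X_j^\top\zeta_k=e_j,\qquad j\in J_k.
\end{equation}
Then $\beta_{0k}+\zeta_k$ interpolates the observations in $J_k$. If $Z_i=k$, Cramer's rule and maximality give $X_i/e_i=\sum_{j\in J_k}c_{ij}X_j/e_j$ with $|c_{ij}|\le1$. Hence $|X_i^\top\zeta_k|\le d|e_i|$. Writing $v_i=X_i^\top\zeta_{Z_i}/S_i$, we have
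\begin{equation}\label{eq:v}
|v_i|\le d|\xi_i|\qquad\text{for all }i.
\end{equation}
Let $J=\bigcup_kJ_k$, and let $G_{0k}^\lambda$ be the image of $G_{0k}$ under $\sigma\mapsto\sigma\vee\lambda$. Put $\theta^J=(\alpha_{0k},\beta_{0k}+\zeta_k,G_{0k}^\lambda)_{k\le K}$.

\emph{Step 2: the other observations lose little.} We take a union bound over the selected indices, as in sample compression \citep{lw}. There are at most $n^{Kd}$ deterministic tuples $(J_1,\ldots,J_K)$ of disjoint $d$-sets. For each one, define $\zeta_k$ by \eqref{eq:zeta}, or as zero if the system is singular, and define $v_i$ and $\theta^J$ as above. Condition on the observations in $J$, including their latent variables. The $\zeta_k$ are then fixed, and the other observations remain i.i.d.

For $i\notin J$, the variables $v_i$ and $\xi_i$ are independent, and
\[
\Pp(|v_i|\le d|\xi_i|\mid v_i)\le1-2\phi_1(1)\min(1,|v_i|/d)\le\exp\{-(1\wedge|v_i|)/(3d)\}.
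\]
Next, $\rho_i=\phi_{S_i\vee\lambda}(e_i-S_iv_i)/\phi_{S_i}(e_i)$ has conditional mean $p_{\theta^J}(Y_i\mid X_i)/p_0(Y_i\mid X_i)$ given $(X_i,Y_i)$, by Bayes' formula. Thus both products
\[
\prod_{i\notin J}1\{|v_i|\le d|\xi_i|\}\,e^{(1\wedge|v_i|)/(3d)}
\qquad\text{and}\qquad
\prod_{i\notin J}\rho_i\,\frac{p_0(Y_i\mid X_i)}{p_{\theta^J}(Y_i\mid X_i)}
\]
have mean at most one. Outside an event of probability $2n^{-2}$, both are at most $n^{Kd+2}$ for every tuple. For the tuple chosen in Step~1, \eqref{eq:v} then gives
\begin{equation}\label{eq:two}
\sum_{i\notin J}(1\wedge|v_i|)\le C\log n,\qquad
\sum_{i\notin J}\log\frac{p_{\theta^J}(Y_i\mid X_i)}{p_0(Y_i\mid X_i)}\ge\sum_{i\notin J}\log\rho_i-C\log n.
\end{equation}
By \eqref{eq:v} and $\xi_i^2\le8\log n$,
\[
\log\rho_i\ge-\log^+\frac\lambda{S_i}+\xi_iv_i-\frac{v_i^2}2\ge-\log^+\frac\lambda{S_i}-C(1\wedge|v_i|)\log n.
\]
So the log-likelihood ratio in \eqref{eq:two} is at least $-\sum_i\log^+(\lambda/S_i)-C\log^2n$.

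\emph{Step 3: the spikes.} For each $i$,
\[
\Pp\{\pi_{Z_i}(X_i;\alpha_0)<n^{-3}\}\le Kn^{-3},\qquad
\Pp\{i\text{ regular},\ p_0(Y_i\mid X_i)>n^3q(Y_i\mid X_i)\}\le n^{-3}.
\]
We may therefore assume that $\pi_{Z_i}(X_i;\alpha_0)\ge n^{-3}$ and $p_0(Y_i\mid X_i)\le n^3e^W$ for all $i$. None of the excluded events depends on $\ell$.

For $\ell\le\lambda$, obtain $\tilde\theta\in\M_\ell$ from $\theta^J$ by replacing each $G_{0k}^\lambda$ with $(1-1/n)G_{0k}^\lambda+\delta_\ell/n$. Then $p_{\tilde\theta}\ge(1-1/n)p_{\theta^J}$, so the observations outside $J$ lose at most $2$ in total log-likelihood. At each of the $Kd$ observations in $J$,
\[
\frac{p_{\tilde\theta}(Y_j\mid X_j)}{p_0(Y_j\mid X_j)}\ge\frac{1}{\sqrt{2\pi}\,n^7e^W\ell}.
\]
Adding these contributions to the bound of Step~2 proves the lemma.
\end{proof}

Subtract the bound of Lemma~\ref{lem:upper} from that of Lemma~\ref{lem:lower}. The terms $Kd\log(1/\ell)$ cancel. Moreover $W+\log^2n\le CW\log^2(n/W)$, as one sees by treating $W\le\sqrt n$ and $W>\sqrt n$ separately. This gives \eqref{eq:main}. \qed

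\section*{Appendix D: Proof of Theorem \ref{thm:cons}}

\subsection*{D.1 The Hellinger statements}

Under (B4), $\max_{i\le n}|\log S_i|=o(n)$ almost surely. Apply Theorem~\ref{thm:finite} with $W=\epsilon n$, for fixed $\epsilon\in(0,1/e)$ and $\lambda>\ell_*$. The Borel--Cantelli lemma and the strong law give
\[
\limsup_nH^2(\hat\theta_n)\le2\E\log^+(\lambda/S_1)+C\epsilon\log^2(1/\epsilon).
\]
Let $\epsilon\downarrow0$ and $\lambda\downarrow\ell_*$ along sequences. The right side tends to zero by dominated convergence.

For (ii), take $W=(1+3/\kappa)\log n$ and $\lambda=\max(\ell_*,n^{-1/\kappa})$. Markov's inequality gives $\Pp(\max_i|\log S_i|>W)=O(n^{-2})$. If $\lambda=\ell_*$, the sum in \eqref{eq:main} vanishes. Otherwise $\lambda\le1$, and the number of $i$ with $S_i<\lambda$ is binomial with mean at most $\E S_1^{-\kappa}$. Its exponential has bounded mean, so it exceeds $2\log n$ with probability $O(n^{-2})$. Each such $i$ contributes at most $W$ to the sum. Hence $nH^2(\hat\theta_n)=O(\log^3n)$ almost surely.

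The parameter statements follow from the next two deterministic lemmas.

\subsection*{D.2 Convergence of the parameters}

\begin{lemma}\label{lem:inv}
Assume \textup{(B1)} and the conditions on $\theta_0$ in Theorem~\ref{thm:ident}. If $\theta_m\in\M$ and $H(\theta_m)\to0$, then $\theta_m\to\theta_0$ after relabelling, with weak convergence of the mixing distributions.
\end{lemma}

\begin{proof}
It suffices to extract from every subsequence a further one that converges to a relabelling of $\theta_0$. Let $O$ be an open ball in the support of $U$. We may assume that $h_{\theta_m}(X)\to0$ almost surely. The conditional laws then converge in total variation for all $u$ in a dense subset $\mathcal U$ of $O$.

A sequence of affine functions of $u$ has a subsequence that either converges coefficientwise or tends to $\pm\infty$ off a fixed hyperplane. In the unbounded case, this follows by normalizing the coefficient vectors. Apply it to every $x^\top\beta_{mk}$ and $x^\top(\alpha_{ml}-\alpha_{mk})$, and shrink $O$ to a ball that avoids the finitely many hyperplanes.

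Write $k\prec l$ if $x^\top(\alpha_{ml}-\alpha_{mk})\to+\infty$ on $O$. This is a strict partial order. Let $I\ne\emptyset$ be its set of maximal elements. For $k,l\in I$ the vectors $\alpha_{ml}-\alpha_{mk}$ converge. On $O$, the gate therefore converges to a softmax gate on $I$, and the other weights tend to zero.

Fix $u\in\mathcal U$ and $k\in I$. The conditional laws at $u$ are tight and the weight of expert $k$ is bounded below, so the laws of that expert are tight. Their medians $x^\top\beta_{mk}$ are then bounded, which forces $\beta_{mk}$ to converge. It follows that the $G_{mk}$ are tight on $[0,\infty)$, and we may assume that they converge weakly.

The limit is a model with $|I|\le K$ experts. Its conditional characteristic function agrees with the true one on $\mathcal U$, and hence on $O$ by continuity. By Theorem~\ref{thm:ident}, $|I|=K$ and the limit is a relabelling of $\theta_0$.
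\end{proof}

\subsection*{D.3 A linear bound for the coefficients}

\begin{lemma}\label{lem:lip}
Assume \textup{(B1)--(B3)} and let $\theta_m\to\theta_0$ in $\M$. Then $\|\beta_{mk}-\beta_{0k}\|+\|\gamma_{mk}-\gamma_{0k}\|=O(H(\theta_m))$ for all $k$. If the $\gamma_{0k}$ are distinct, then also $|a_{mk}-a_{0k}|=O(H(\theta_m))$.
\end{lemma}

\begin{proof}
We use \eqref{eq:ND} and \eqref{eq:dual}, and again drop the subscript $0$. Add a common constant to the $a_{mk}$ so that $D_m(0)=D(0)$. This constant tends to zero and does not change the model. For each true gating slope $g$, let $A_g(\theta_m)=\sum_{k:\gamma_k=g}e^{a_{mk}}$. Consider the finite vector
\[
\nu_m=\bigl((\gamma_{mk})_k,\ (b_{mk})_k,\ (\chi_{mk}(t))_{k\le K,\,t\in T},\ (A_g(\theta_m))_g\bigr),
\]
with limit $\nu$, and put $r_m=\|\nu_m-\nu\|$. It suffices to show that $r_m=O(H(\theta_m))$. Indeed, $\mu_{mk}t$ is a local argument of $\chi_{mk}(t)$, whose limit is nonzero. If the gating slopes are distinct, each $A_g(\theta_m)$ is a single $e^{a_{mk}}$, which controls the differences $a_{mk}-a_{mK}$.

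Suppose instead that $H(\theta_m)/r_m\to0$ along a subsequence. We may assume that $(\nu_m-\nu)/r_m\to\dot\nu\ne0$. Locally uniformly in $u$, and for $t\in T$, the quotients $(D_m-D)/r_m$ and $(N_m-N)/r_m$ converge to
\begin{align*}
\dot D(u)&=\sum_g\dot A_ge^{g^\top u}+\sum_k(\dot\gamma_k^\top u)e^{a_k+\gamma_k^\top u},\\
\dot N(t,u)&=\sum_k\{\dot\chi_k(t)+\chi_k(t)(\dot\gamma_k+\ii t\dot b_k)^\top u\}e^{(\gamma_k+\ii tb_k)^\top u}.
\end{align*}
Characteristic functions differ by at most the $L_1$ distance of the densities, so
\[
\E\left|\frac{N_m(t,U)}{D_m(U)}-\frac{N(t,U)}{D(U)}\right|\le2\sqrt2\,H(\theta_m).
\]
Hence $D\dot N=\dot DN$ on a ball in the support of $U$, and then on $\R^p$ by analyticity. Put $Q=\dot D/D$ and group the exponentials as in \eqref{eq:group}:
\begin{equation}\label{eq:lin}
Q(u)\sum_{k\in I_b}\chi_k(t)e^{\gamma_k^\top u}=\sum_{k\in I_b}\{\dot\chi_k(t)+\chi_k(t)(\dot\gamma_k+\ii t\dot b_k)^\top u\}e^{\gamma_k^\top u},\qquad t\in T.
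\end{equation}

Applying each $\Lambda_k$ shows that $Q(u)=\sum_{g\in\Gamma}Q_g(u)e^{g^\top u}$, with nonzero affine $Q_g$ and a possibly empty set $\Gamma$ satisfying
\[
\Gamma+\{\gamma_k:k\in I_b\}\subset\{\gamma_k:k\in I_b\}.
\]
No nonzero translation maps a nonempty finite set into itself. So $\Gamma\subset\{0\}$ and $Q$ is affine. Since $Q$ is real and $\dot D(0)=0$, we have $Q(u)=c^\top u$ with $c\in\R^p$.

By (B3) we may compare coefficients in \eqref{eq:lin}. This gives $\dot\chi_k(t)=0$ and $\dot\gamma_k+\ii t\dot b_k=c$. Hence $\dot b_k=0$ and $\dot\gamma_k=c$ for all $k$, and $c=\dot\gamma_K=0$. Then $\dot D=0$, so every $\dot A_g=0$. This contradicts $\dot\nu\ne0$.
\end{proof}

\section*{Appendix E: Proof of Theorem \ref{thm:nec}}

The hypotheses imply $\E\log^+|Y|=\infty$, because $|S_1\xi_1|\le|Y_1|+\max_k\|\beta_{0k}\|\,\|X_1\|$. By the second Borel--Cantelli lemma and the strong law, almost surely
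\[
\limsup_n\frac{\log|Y_n|}n=\infty,\qquad\sum_{i\le n}\log\|X_i\|=O(n).
\]
Fix such a sample path, and suppose that $\|\hat\beta_{nk}\|\le M$ for all $n$ and $k$. Restrict $n$ to a subsequence along which $n^{-1}\log|Y_n|\to\infty$. Constants below may depend on $K$, $M$ and $\ell$.

Let $G^\circ$ have density $\ell/\sigma^2$ on $[\ell,\infty)$. Integrating over $\sigma\ge\ell\vee|y|$ shows that $f_{G^\circ}(y)\ge c/(1+y^2)$. Let $G^*$ be the average of $G^\circ$ and the $K$ images of the $\hat G_{nk}$ under $\sigma\mapsto2\sigma$. Define $\theta^*\in\M_\ell$ with equal weights. Its first expert has coefficients $(Y_n,0,\ldots,0)^\top$ and mixing distribution $\delta_\ell$. The other experts have zero coefficients and mixing distribution $G^*$. Since $K\ge2$, we have $p_{\theta^*}(y\mid x)\ge f_{G^*}(y)/2$.

If $|Y_i|>2M\|X_i\|$, every fitted residual has modulus at least $|Y_i|/2$, so
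\[
p_{\hat\theta_n}(Y_i\mid X_i)\le\sum_kf_{\hat G_{nk}}(Y_i/2)\le2(K+1)f_{G^*}(Y_i)\le4(K+1)p_{\theta^*}(Y_i\mid X_i).
\]
If $|Y_i|\le2M\|X_i\|$, then $p_{\hat\theta_n}(Y_i\mid X_i)\le1/\ell\le C\|X_i\|^2p_{\theta^*}(Y_i\mid X_i)$.

For large $n$ in the subsequence, $|Y_n|>2M\|X_n\|$. Thus $p_{\hat\theta_n}(Y_n\mid X_n)\le2/|Y_n|$, while $p_{\theta^*}(Y_n\mid X_n)\ge1/(K\ell\sqrt{2\pi})$. Combining the three bounds,
\[
\Delta_n(\hat\theta_n,\ell)\ge L_n(\theta^*)-L_n(\hat\theta_n)\ge\log|Y_n|-O(n).
\]
This contradicts $\Delta_n(\hat\theta_n,\ell)=O(n)$. \qed

\end{document}
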